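\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\hh}{^{\mathsf H}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\jj}{\mathrm j}
\newcommand{\av}[1]{|#1|_{\rm av}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Sums Instead of Products: Convex Off-the-Grid Blind Deconvolution and Demixing over Random-Phase Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A message of length $k$ is spread by a known random codebook and sent through an unknown channel with $s$ paths at continuous-valued delays. There are order $s+k$ unknowns, but the published guarantees for convex methods require order $sk$ samples. We give a semidefinite program that closes this gap up to logarithmic factors. It adds to the atomic norm a nuclear norm in which each column is weighted according to the magnitude of its received sample. For a complex Gaussian codebook, separated delays and independent uniform path phases, the program recovers the message and the channel exactly from order $s+k$ samples, up to logarithms, and it is stable under small bounded noise. The message and the path magnitudes are arbitrary, and no initial estimate is used. Without the weights, every combination of the two norms can fail below $0.8sk$ samples.

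For $r$ users, the same program needs order $\sum_i(s_i+k_i)$ samples when the rows of the Gaussian codebooks are silenced at random. For dense codebooks, a second semidefinite program needs order $\sum_i s_i+\rho^4\max_i k_i$ samples, where $\rho\ge r$ is the ratio of the total received power to that of the weakest user. Both counts are again up to logarithms.
\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{evices} that send a few symbols at a time cannot afford long pilot sequences. Their receiver has to find the messages and the channels from the same samples, and the number of samples that it needs determines the bandwidth of the network.

Daei, Razavikia, Skoglund, Fodor and Fischione \cite{daei} formulate this task as \emph{off-the-grid blind deconvolution and demixing} (OBDD). The receiver observes
\[
y(t)=\sum_{i=1}^r (h_i*x_i)(t),
\]
where $x_i$ linearly encodes a message of length $k_i$, and $h_i$ consists of $s_i$ spikes at arbitrary real delays. They prove that atomic norm minimization succeeds with order $\sum_i s_ik_i$ samples, up to logarithms, codebook coherence and the ratio of the message lengths. In their Remark~2 they contrast this count with the $\sum_i(s_i+k_i-1)$ degrees of freedom (DoF) of the factors. They point out that no convex method is known to reach the smaller count, even for one user.

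Under the first count, every message symbol costs as many samples as there are paths. Under the second, the paths are paid for once. We show that the second count is within the reach of convex programming.

\subsection{Related Works}
Lifting turns blind deconvolution into the linear recovery of a rank-one matrix \cite{arr}. For sparse signals on a grid, convex recovery is known from order $sk$ samples per user \cite{ls,flinth}. Off the grid, Chi \cite{chi} obtained order $s^2k^2$, which Yang, Tang and Wakin \cite{ytw} reduced to $sk$. The vectorized Hankel lift also needs $sk$ \cite{vhl}. The multi-user guarantees \cite{daei,wang} contain the same product. All these counts omit logarithms.

These programs promote the sparsity of the lifted matrix but not its rank. Adding a nuclear norm is not expected to help. For generic measurements, Oymak et al.\ \cite{oymak} showed that a combination of norms is no better in order than the best single norm; see also \cite{kliesch}.

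Additive rates are known in related models under further conditions. The alternating minimization of Lee, Li, Junge and Bresler \cite{lee} works with two Gaussian dictionaries when each coefficient vector has a dominant entry. The convex program of Aghasi, Ahmed, Hand and Joshi \cite{aghasi} treats real signals whose signs are known at every sample. In sparse phase retrieval, a linear program attains the optimal rate if it is given an approximate solution \cite{hand}.

We borrow several ideas. Spectral initialization in phase retrieval \cite{njs} rests on the fact that large samples single out measurement vectors correlated with the signal. Weighted nuclear norms are used in matrix completion \cite{srebro}, and $\ell_1$ estimates of the measurement map in the analysis of PhaseLift \cite{csv}. Our use of the contraction principle follows work on $\ell_1$ subspace embeddings \cite{talagrand,cp}. The growth bound for the atomic norm follows \cite{cfg13,tbr}.

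\subsection{Contributions and Key Differences to Prior Works}
All our recovery results assume separated delays and independent uniform path phases. The counts below omit logarithms.
\begin{enumerate}
\item For one user with a complex Gaussian codebook, a single semidefinite program (SDP) recovers the message and the channel from order $s+k$ samples (Theorem~\ref{thm:one}). To our knowledge, no published polynomial-time guarantee for this model is additive. The new ingredient is a column weight that depends on the received sample.
\item The weights are necessary for this program. For paths of equal magnitude, all unweighted combinations of the two norms fail with probability at least $1/e$ below $0.8sk$ samples (Proposition~\ref{prop:fail}).
\item With Gaussian codebooks whose rows are silenced at random, order $\sum_i(s_i+k_i)$ samples suffice for any number of users and any received powers (Corollary~\ref{cor:many}).
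\item With dense complex Gaussian codebooks, a joint SDP succeeds from order $\sum_is_i+\rho^4\max_ik_i$ samples, where $\rho$ is the ratio of the total power to the weakest (Theorem~\ref{thm:dense}). This also covers QPSK codebooks if no message has a dominant entry. The count is optimal for bounded $\rho$. We do not claim that its dependence on $\rho$ is optimal.
\end{enumerate}
The proofs in \cite{daei,chi,ytw} construct a vector-valued dual polynomial subject to order $sk$ linear conditions, which is not possible with fewer samples. We use only a scalar polynomial. An explicit multiplier cancels the main term of the optimality condition, and a uniform $\ell_1$ inequality controls the rest.

\subsection{Outline}
Section~\ref{sec:model} gives the model, Section~\ref{sec:method} the programs, and Section~\ref{sec:guar} the guarantees. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

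\subsection{Notation}
We write $\langle X,Y\rangle=\tr(X\hh Y)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For $u\in\CC^N$ we put $\av u=\|u\|_1/N$. The standard basis vectors are $e_n$, and $Z_\Omega$ consists of the columns of $Z$ indexed by $\Omega$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We fix $\delta\in(0,1)$ and set
\[
L=\log(N/\delta).
\]

\section{Problem Formulation}\label{sec:model}
As in \cite{daei}, the receiver samples the spectrum at $N=4M+1$ equispaced frequencies, indexed by $n=-2M,\dots,2M$. Let $a(\tau)_n=e^{-\jj2\pi n\tau}$. The frequency response of user $i$ is
\[
h_i=\sum_{l=1}^{s_i}\alpha_{i,l}\,a(\tau_{i,l}),\qquad \tau_{i,l}\in[0,1),\quad \alpha_{i,l}\ne0 .
\]
Its message is a unit vector $f_i\in\CC^{k_i}$, and its known codebook $B_i\in\CC^{N\times k_i}$ has rows $b_{i,n}\hh$. The samples are
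\begin{equation}\label{eq:model}
y_n=\sum_{i=1}^r h_{i,n}\,b_{i,n}\hh f_i+w_n,\qquad \|w\|_\infty\le\eta .
\end{equation}
The noise $w$ may depend on everything else. Put $H_i=f_ih_i\tp$. For a tuple $Z=(Z_i)$ of $k_i\times N$ matrices, put
\[
\B(Z)_n=\sum_i b_{i,n}\hh Z_ie_n .
\]
Then $y=\B(H)+w$. The matrix $H_i$ determines $f_i$ and $h_i$ up to an unavoidable unimodular factor, and Prony's method then gives the delays. It therefore suffices to recover the $H_i$. We drop the index $i$ when there is one user.

The atomic norm of a matrix with $N$ columns is
\[
\|Z\|_\A=\min\Big\{\sum_l\|z_l\|_2:\ Z=\sum_l z_l\,a(t_l)\tp\Big\}.
\]
For a vector we put $\|u\|_\A=\|u\tp\|_\A$. Like the nuclear norm, the atomic norm has an exact semidefinite representation of polynomial size \cite{yx}.

\section{Proposed Method}\label{sec:method}
\subsection{The failure of unweighted penalties}
\begin{prop}\label{prop:fail}
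Let $r=1$, $k\ge2$, $M\ge64$ and $w=0$. Let $B$ have i.i.d.\ $\mathcal{CN}(0,1)$ entries. Fix a channel whose delays are $1/M$-separated and whose amplitudes have equal magnitude. If $N\le0.8sk$, then with probability at least $1/e$ there is a matrix $Z_0$ such that
\[
\B(Z_0)=y,\qquad \|Z_0\|_*<\|H\|_*,\qquad \|Z_0\|_\A<\|H\|_\A .
\]
\end{prop}
\noindent Proof. See Appendix~\ref{app:fail}.

On this event, no choice of trade-off between the two norms recovers $H$. The proof also suggests a remedy. The nuclear norm of $Z_0$ is about $\|y\|_2$ and that of $H$ is $\|h\|_2$. These are nearly equal, so the nuclear norm misses the truth only by a tie.

\subsection{The weighted program}
Suppose that one user is observed on a set $\Omega$ of frequencies, possibly all of them. Define the diagonal matrix $W$ with entries
\begin{equation}\label{eq:weights}
\omega_n=\begin{cases}\sqrt{1+|y_n|^2/\hat\sigma^2},&n\in\Omega,\\ 0,&n\notin\Omega,\end{cases}
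\qquad\text{where}\quad \hat\sigma^2=\frac1{|\Omega|}\sum_{n\in\Omega}|y_n|^2 .
\end{equation}
We propose to solve
\begin{equation}\label{eq:P1}
\min_Z\ \|ZW\|_*+\gamma\|Z\|_\A\qquad\text{s.t.}\quad |y_n-\B(Z)_n|\le\eta,\quad n\in\Omega .
\end{equation}
Informally, the weights break the tie because they are correlated more strongly with $|y_n|^2$ than with $|h_n|^2$. If $|h_n|=1$ and all frequencies are observed, then $\|HW\|_*^2=\sum\omega_n^2\approx2N$. The competitor has $\|Z_0W\|_*^2\approx\sum\omega_n^2|y_n|^2\approx3N$.

\subsection{OBDD with overlapping users}
When all users occupy all frequencies, we use the same correlation on the side of the messages. Let $F_i$ and $G_i$ be matrix variables that stand for $f_if_i\hh$ and $\bar h_ih_i\tp$. We solve
\begin{equation}\label{eq:P2}
\begin{aligned}
\min_{F_i,G_i,Z_i}\quad&\sum_{i=1}^r\Big(\tr G_i-\beta\sum_n|y_n|^2\,b_{i,n}\hh F_ib_{i,n}+\gamma\|y\|_2\|Z_i\|_\A\Big)\\
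\text{s.t.}\quad&\begin{bmatrix}F_i&Z_i\\ Z_i\hh&G_i\end{bmatrix}\succeq0,\quad \tr F_i=1\quad(1\le i\le r),\qquad \|y-\B(Z)\|_\infty\le\eta .
\end{aligned}
\end{equation}
The middle term rewards codewords that are large where the received signal is large. The coefficients of both programs are explicit functions of the data. No estimate of a message or a channel is computed beforehand.

\section{Performance Guarantee}\label{sec:guar}
We make two assumptions throughout this section.
\begin{enumerate}
\item \textbf{Minimum separation.} We have $M\ge64$, and the delays of each user are at least $1/M$ apart in wrap-around distance. Delays of different users may coincide.
\item \textbf{Random phases.} The phases of the $\alpha_{i,l}$ are independent and uniform, and independent of the codebooks and of $\Omega$. The delays, the magnitudes $|\alpha_{i,l}|$ and the messages are arbitrary but fixed.
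\end{enumerate}
The separation is that of \cite{daei}. Random phases are also assumed in non-blind compressed sensing off the grid \cite{tbsr}.

\begin{thm}\label{thm:one}
There are absolute constants $C_0,C_1,c_1>0$ with the following property. Let $r=1$, let $B$ have i.i.d.\ $\mathcal{CN}(0,1)$ entries, and let $\Omega$ contain each frequency independently with probability $p\in(0,1]$, independently of $B$. Set $\gamma=C_0L^2$. If
\begin{equation}\label{eq:rate1}
pN\ge C_1(s+k)L^7\qquad\text{and}\qquad \eta\le c_1\|\alpha\|_2/L^3,
\end{equation}
then, with probability at least $1-\delta/N$, every minimizer $\widehat Z$ of \eqref{eq:P1} satisfies
\[
\frac1{pN}\sum_{n\in\Omega}\|(\widehat Z-H)e_n\|_2\le C_1\eta .
\]
If $\eta=0$, then on the same event $H$ is the unique minimizer.
\end{thm}

\begin{cor}\label{cor:many}
Let $r\ge1$ and $\eta=0$. Put $p_i=(s_i+k_i)/\big(2\sum_{i'}(s_{i'}+k_{i'})\big)$. Let the rows $b_{i,n}$ be independent, with law $\mathcal{CN}(0,I/p_i)$ with probability $p_i$ and zero otherwise. Let $\Omega_i$ be the set of frequencies at which user $i$ alone has a nonzero row. If
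\[
N\ge4C_1L^7\sum_i(s_i+k_i),
\]
then with probability at least $1-\delta$, for every $i$, the matrix $H_i$ is the unique minimizer of \eqref{eq:P1} with codebook $B_i$, sample set $\Omega_i$ and $\gamma=C_0L^2$.
\end{cor}
\noindent Proof. See Appendix~\ref{app:one} for both statements.

The rows in Corollary~\ref{cor:many} are i.i.d.\ and isotropic, and the users need to agree only on the total load. Demixing is easy there, because a constant fraction of each user's samples is free of interference. The next theorem treats users that interfere at every sample. It assumes that all codebook entries are i.i.d.\ copies of a variable $b$ with
\begin{equation}\label{eq:entries}
\E b=\E b^2=0,\qquad \E|b|^2=1,\qquad \E e^{|b|^2/4}\le2 .
\end{equation}

\begin{thm}\label{thm:dense}
There are absolute constants $C_0,C_1,c_1>0$ with the following property. Assume \eqref{eq:entries}, and let $\rho\ge\sum_i\|\alpha_i\|_2^2/\min_i\|\alpha_i\|_2^2$. Set $\gamma=C_0L$ and $\beta=C_0^2\rho L$. Suppose that
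\begin{equation}\label{eq:kurt}
\big|\E|b|^4-2\big|\,\|f_i\|_\infty^2\le\frac1{2\beta}\qquad\text{for all }i,
\end{equation}
which is automatic for Gaussian codebooks. If
\begin{equation}\label{eq:rate2}
N\ge C_1\Big(L^2\sum_is_i+\rho^4L^4\max_ik_i\Big)\qquad\text{and}\qquad
\eta\le\frac{c_1}{\rho^2L^2}\Big(\sum_i\|\alpha_i\|_2^2\Big)^{1/2},
\end{equation}
then, with probability at least $1-\delta$, every minimizer of \eqref{eq:P2} satisfies
\[
\frac1N\sum_n\Big(\sum_i\|(\widehat Z_i-H_i)e_n\|_2^2\Big)^{1/2}\le C_1\eta .
\]
In particular, $\widehat Z_i=H_i$ for all $i$ if $\eta=0$.
\end{thm}
\noindent Proof. See Appendix~\ref{app:dense}.

\begin{rem}[Discussion about DoF]
Even with known delays, the tuples $(H_i)$ form a complex variety of dimension $\sum_i(s_i+k_i-1)$. Fewer linear measurements cannot isolate a point on it. Theorem~\ref{thm:one} and Corollary~\ref{cor:many} are therefore optimal among all methods up to logarithms, and so is Theorem~\ref{thm:dense} for bounded $\rho$.
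\end{rem}

\begin{rem}[Discussion about the assumptions]
Some condition on the amplitudes is necessary. If $\alpha_l=1$ and $\tau_l=l/s$, then $h_n=0$ unless $s$ divides $n$. Only about $N/s$ samples carry the message, so every method needs order $sk$ samples. We use the random phases only to obtain the two sup-norm bounds \eqref{eq:flat} below.
\end{rem}

\begin{rem}[Comparison with {\cite[Theorem 1]{daei}}]
Take QPSK codebooks and messages uniform on the sphere. The codebook and message hypotheses of \cite{daei} then hold, and \eqref{eq:kurt} holds with high probability once $k_i\ge C\rho L^2$. For $r$ users with equal powers and parameters, Theorem~\ref{thm:dense} replaces $rsk$ by $rs+r^4k$, up to logarithms. This is an improvement when $s\gg r^3$. The theorem of \cite{daei} remains stronger for many users with few paths. It also allows more codebook distributions and does not depend on the powers.
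\end{rem}

\section{Conclusion and Future Directions}\label{sec:concl}
The product $sk$ is not a limit of convex programming. For Gaussian codebooks and separated random-phase paths, weighting the nuclear norm by the received magnitudes reduces the sample complexity to $s+k$, up to logarithms. We have not optimized the constants or the logarithms, and we report no simulations. For dense codebooks, we leave open how far the factor $\rho^4$ can be reduced within one convex program. Real and structured codebooks are not covered by our proofs.

\appendices
\section{Preliminaries and the Growth of the Atomic Norm}\label{app:prelim}
We write $\|Y\|_{(L)}=(\E\|Y\|_2^L)^{1/L}$. ``With high probability'' (w.h.p.) means with probability at least $1-e^{-2L}$. By Markov's inequality, $\|Y\|_2\le e^2\|Y\|_{(L)}$ w.h.p. Each proof intersects at most $20r$ such events, so it fails with probability at most $20r\delta^2/N^2\le r\delta/N$. Our hypotheses always imply $r\le N$.

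Since $L\ge\log N$, taking a maximum of $CN$ variables increases $\|\cdot\|_{(L)}$ by at most a constant factor. The Rosenthal--Pinelis inequality \cite[Theorem 4.1]{pinelis} therefore gives, for $N$ independent centered random vectors $Y_n$,
\begin{equation}\label{eq:ros}
\Big\|\sum_nY_n\Big\|_{(L)}\le C\sqrt L\Big(\sum_n\E\|Y_n\|_2^2\Big)^{1/2}+CL\max_n\|Y_n\|_{(L)} .
\end{equation}
We also use the Hoeffding and Bernstein inequalities, net arguments and the norm bound for sub-Gaussian matrices, as in \cite{vershynin}.

Put $\sigma_i=\|h_i\|_2/\sqrt N$. For $1/M$-separated delays, the Montgomery--Vaughan inequality \cite{mv} gives $\big|\|h_i\|_2^2-N\|\alpha_i\|_2^2\big|\le M\|\alpha_i\|_2^2$. Hence
\begin{equation}\label{eq:mv}
\tfrac34\|\alpha_i\|_2^2\le\sigma_i^2\le\tfrac54\|\alpha_i\|_2^2 .
\end{equation}

Now fix one user. Let $T$ be the span of the vectors $a(\tau_l)$ and $a'(\tau_l)$, and let $\Pi$ be the orthogonal projector onto $T$. Define the seminorm
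\[
d(u)=\min_{t\in T}\|u-t\|_\A .
\]
These objects depend only on the delays.

\begin{lem}\label{lem:geom}
Under the separation assumption, $\|\Pi e_n\|_2^2\le104s/N$ for all $n$, and $\|H\|_\A=\|\alpha\|_1$. If the phases are also random, then w.h.p.\ $\|h\|_\infty\le C\sqrt L\,\sigma$ and, for every matrix $\Delta$ and $u\tp=f\hh\Delta$,
\begin{equation}\label{eq:growth}
\|H+\Delta\|_\A-\|H\|_\A\ge c\,d(u)-C\sqrt{sL}\,\av u .
\end{equation}
\end{lem}
\begin{proof}
We use the interpolating polynomial of Cand\`es and Fernandez-Granda. Let
\[
K(\tau)=\Big(\frac{\sin((M+1)\pi\tau)}{(M+1)\sin\pi\tau}\Big)^4=\sum_nK_ne^{\jj2\pi n\tau},\qquad 0\le K_n\le\frac1{M+1},
\]
and let $\kappa=|K''(0)|^{-1/2}$, so that $|2\pi n\kappa|^2\le12$. Let $\nu_n\in\CC^{2s}$ have the entries $e^{\jj2\pi n\tau_l}$ followed by the entries $\jj2\pi n\kappa\,e^{\jj2\pi n\tau_l}$. Then $\|\nu_n\|_2^2\le13s$. Define
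\[
D=\sum_nK_n\nu_n\nu_n\hh,\qquad q_n=NK_n\,\nu_n\hh D^{-1}\binom{\operatorname{sgn}\alpha}{0},\qquad Q(\tau)=\frac1N\sum_nq_ne^{\jj2\pi n\tau}.
\]
Thus $Q$ is the combination of the shifts of $K$ and $K'$ with $Q(\tau_l)=\operatorname{sgn}\alpha_l$ and $Q'(\tau_l)=0$. For $M\ge64$, separation $1/M$ and any phases,
\begin{equation}\label{eq:cfg}
\|D-I\|\le\tfrac12,\qquad |Q(\tau)|\le1-c\min\Big\{1,\ M^2\min_l|\tau-\tau_l|^2\Big\}.
\end{equation}
These bounds are established in \cite[Section 2]{cfg14}; see also \cite[Lemma 2.4]{cfg13} and \cite[Proposition IV.1]{tbsr}.

Every $t\in T$ has the form $t_n=\nu_n\hh\theta$. Then $\|t\|_2^2\ge(M+1)\theta\hh D\theta\ge N\|\theta\|_2^2/8$, while $|t_n|^2\le13s\|\theta\|_2^2$. This proves the bound on $\Pi e_n$.

Bernstein's inequality for trigonometric polynomials gives, by duality, $\|a''(\tau)\|_\A\le(4\pi M)^2$. Taylor's formula at the nearest delay, the bound $\|a(\tau)\|_\A\le1$ and \eqref{eq:cfg} then give $d(a(\tau))\le C(1-|Q(\tau)|)$. For any vector $z$, take a decomposition $z=\sum_lz_la(t_l)$ with $\sum|z_l|=\|z\|_\A$. We obtain
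\begin{equation}\label{eq:bregman}
d(z)\le C\sum_l|z_l|\big(1-|Q(t_l)|\big)\le C\Big(\|z\|_\A-\frac1N\re\langle q,z\rangle\Big).
\end{equation}
Since $\langle q,h\rangle=N\|\alpha\|_1$, the choice $z=h$ shows that $\|h\|_\A=\|\alpha\|_1$. Multiplying an atomic decomposition by $f\hh$ shows that $\|H+\Delta\|_\A\ge\|h+u\|_\A$. In particular $\|H\|_\A=\|\alpha\|_1$.

Both $h_n$ and $q_n$ are linear in the independent signs, with coefficient vectors of norm $\|\alpha\|_2$ and at most $8\sqrt{13s}$ respectively. Hoeffding's inequality and \eqref{eq:mv} give, w.h.p.,
\begin{equation}\label{eq:flat}
\|h\|_\infty\le C\sqrt L\,\sigma,\qquad \|q\|_\infty\le C\sqrt{sL}.
\end{equation}
Apply \eqref{eq:bregman} to $z=h+u$. Since $d(h+u)=d(u)$ and $|\langle q,u\rangle|\le N\|q\|_\infty\av u$, this gives \eqref{eq:growth}.
\end{proof}

In Appendices~\ref{app:unif}--\ref{app:dense} we condition on phases for which Lemma~\ref{lem:geom} holds for every user. We also use the subgradient inequality of the nuclear norm. For unit vectors $\phi,\psi$, a scalar $\theta\ge0$ and any matrix $Y$,
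\begin{equation}\label{eq:nuc}
\|\theta\phi\psi\hh+Y\|_*\ge\theta+\re(\phi\hh Y\psi)+\|(I-\phi\phi\hh)Y(I-\psi\psi\hh)\|_* .
\end{equation}

\section{Proof of Proposition~\ref{prop:fail}}\label{app:fail}
Let $Z_0$ have the columns $y_nb_n/\|b_n\|_2^2$. Then $\B(Z_0)=y$ and
\[
\|Z_0\|_F^2=\sum_n|h_n|^2\frac{|b_n\hh f|^2}{\|b_n\|_2^2}.
\]
The ratios are independent $\mathrm{Beta}(1,k-1)$ variables, which are log-concave with mean $1/k$. So $\|Z_0\|_F^2$ has a log-concave density and mean $\|h\|_2^2/k$. Such a variable is below its mean with probability at least $1/e$ \cite[Lemma 5.4]{lv}. On this event,
\[
\|Z_0\|_*\le\sqrt k\,\|Z_0\|_F<\|h\|_2=\|H\|_* .
\]
Expand $Z_0=\sum_{l=0}^{N-1}z_la(l/N)\tp$ in the orthogonal Fourier basis. By Cauchy--Schwarz, $\|Z_0\|_\A\le\sum\|z_l\|_2\le\|Z_0\|_F$. With \eqref{eq:mv} and Lemma~\ref{lem:geom},
\[
\|Z_0\|_\A^2<\frac{\|h\|_2^2}{k}\le\frac{5N}{4k}\|\alpha\|_2^2\le s\|\alpha\|_2^2=\|\alpha\|_1^2=\|H\|_\A^2 .
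\]
This proves the proposition.\hfill$\square$

\section{A Uniform $\ell_1$ Inequality}\label{app:unif}
Proof road-map: Lemma~\ref{lem:noise} bounds a random linear form in $u$ by $d(u)$ and $\av u$. The contraction principle transfers this bound to sums of absolute values. The result is Lemma~\ref{lem:l1}, which holds for all perturbations at once. It can therefore be applied to perturbations that depend on the weights.

Let $\chi_n$ be the indicator of $n\in\Omega$, and let $m=pN$.

\begin{lem}\label{lem:noise}
Let $\xi_n=\chi_n\zeta_n$, where the $\zeta_n$ are independent, centered and independent of $\Omega$. Suppose that $\E|\zeta_n|^2\le V_2^2$ and $\|\zeta_n\|_{(L)}\le V_L$. Then
\[
\Big\|\sup_{u\ne0}\frac{|\langle\xi,u\rangle|}{d(u)+\sqrt s\,\av u}\Big\|_{(L)}\le C\big(\sqrt{mL}\,V_2+L\sqrt s\,V_L\big).
\]
\end{lem}
\begin{proof}
Write $J=\sqrt{mL}\,V_2+L\sqrt s\,V_L$. For $t\in T$ we have $\langle\xi,u\rangle=\langle\Pi\xi,u\rangle+\langle(I-\Pi)\xi,u-t\rangle$. Minimizing over $t$ gives
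\[
|\langle\xi,u\rangle|\le N\|\Pi\xi\|_\infty\av u+d(u)\sup_\tau|\langle\xi,(I-\Pi)a(\tau)\rangle| .
\]
By \eqref{eq:ros}, every fixed vector $\phi$ satisfies $\|\langle\xi,\phi\rangle\|_{(L)}\le C(\sqrt{pL}\,V_2\|\phi\|_2+LV_L\|\phi\|_\infty)$.

For $\phi=\Pi e_n$, Lemma~\ref{lem:geom} gives $\|\phi\|_2^2\le Cs/N$ and $\|\phi\|_\infty\le Cs/N$. The bound is then $C\sqrt s\,J/N$, and the maximum over $n$ costs a constant.

For $\phi=(I-\Pi)a(\tau)$, we have $\|\phi\|_2\le\sqrt N$ and $\|\phi\|_\infty\le C\sqrt s$, so the bound is $CJ$. The inner product is a trigonometric polynomial of degree $2M$ in $\tau$. By Bernstein's inequality, its supremum is at most twice its maximum over $4N$ equispaced points, which again costs a constant.
\end{proof}

We consider perturbations of the form
\begin{equation}\label{eq:dec}
\Delta_i=f_iu_i\tp+v_ih_i\tp+R_i,\qquad v_i\perp f_i ,
\end{equation}
and measure their first two terms by
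\[
U=\frac1N\sum_n\Big(\sum_i\big(|u_{i,n}|^2+|h_{i,n}|^2\|v_i\|_2^2\big)\Big)^{1/2}.
\]
Minkowski's inequality, the bound $\sigma_i^2\le\|h_i\|_\infty\av{h_i}$ and \eqref{eq:flat} give
\begin{equation}\label{eq:mink}
\sum_i\big(\av{u_i}^2+\av{h_i}^2\|v_i\|_2^2\big)\le U^2,\qquad \sigma_i\le C\sqrt L\,\av{h_i}.
\end{equation}

\begin{lem}\label{lem:l1}
Assume \eqref{eq:entries} and $m\ge C\sum_i(L^2s_i+L^3k_i)$ with $C$ large enough. Then w.h.p.\ $|\Omega|\le2m$, and all perturbations \eqref{eq:dec} satisfy
\begin{align}
\sqrt m\,U&\le C\Big(\sqrt m\max_{n\in\Omega}|\B(\Delta)_n|+\sum_i\|(R_i)_\Omega\|_*+\sqrt L\sum_id_i(u_i)\Big),\label{eq:key}\\
\sum_{n\in\Omega}|u_{i,n}|&\le C\big(m\av{u_i}+\sqrt{mL}\,d_i(u_i)\big).\label{eq:upper}
\end{align}
\end{lem}
\begin{proof}
Define
\[
\Gamma_n=\re\sum_ib_{i,n}\hh(f_iu_{i,n}+v_ih_{i,n}),\qquad \Sigma=\sum_n\chi_n|\Gamma_n| .
\]
Let $\varrho_n$ be the $n$th summand in $NU$. By \eqref{eq:entries}, $\E\Gamma_n^2=\varrho_n^2/2$ and $\E\Gamma_n^4\le C\varrho_n^4$. H\"older's inequality gives $\E|\Gamma_n|\ge c\varrho_n$, so $\E\Sigma\ge cmU$.

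Consider the deterministic norm
\[
\mathcal G(u,v)=\sum_i\big(d_i(u_i)+\sqrt{s_i}\,\av{u_i}+\sqrt{k_i}\,\sigma_i\|v_i\|_2\big).
\]
Let $\epsilon_n$ be independent random signs. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{lt} give
\[
\Big\|\sup_{\mathcal G\le1}|\Sigma-\E\Sigma|\Big\|_{(L)}\le4\Big\|\sup_{\mathcal G\le1}\Big|\sum_n\epsilon_n\chi_n\Gamma_n\Big|\Big\|_{(L)} .
\]
The sum on the right is linear in $(u,v)$. Its supremum is therefore the maximum of $2r$ suprema, one for each $u_i$ and each $v_i$.

For $u_i$, apply Lemma~\ref{lem:noise} with $\zeta_n=\epsilon_nf_i\hh b_{i,n}$, $V_2=1$ and $V_L=C\sqrt L$. Since $m\ge L^2s_i$, the bound is $C\sqrt{mL}$. For $v_i$, use \eqref{eq:ros}, \eqref{eq:flat} and $\|b_{i,n}\|_{(L)}\le C\sqrt{k_iL}$:
\[
\Big\|\sum_n\epsilon_n\chi_n\bar h_{i,n}b_{i,n}\Big\|_{(L)}\le C\sigma_i\sqrt{k_i}\,(\sqrt{mL}+L^2)\le C\sigma_i\sqrt{k_i}\sqrt{mL}.
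\]
Hence w.h.p.\ $|\Sigma-\E\Sigma|\le C\sqrt{mL}\,\mathcal G(u,v)$ for all $(u,v)$. By \eqref{eq:mink} and Cauchy--Schwarz,
\[
\mathcal G\le\sum_id_i(u_i)+C\Big(\sum_i(s_i+Lk_i)\Big)^{1/2}U .
\]
The assumption on $m$ now gives
\begin{equation}\label{eq:siglow}
\Sigma\ge cmU-C\sqrt{mL}\sum_id_i(u_i).
\end{equation}

Next, w.h.p.\ $|\Omega|\le2m$, and the rows of each $B_i$ indexed by $\Omega$ form a matrix of norm at most $C\sqrt m$. For a rank-one matrix $zt\tp$, Cauchy--Schwarz gives $\sum_{n\in\Omega}|b_{i,n}\hh z||t_n|\le C\sqrt m\|z\|_2\|t\|_2$. Summing over the singular value decomposition of each $(R_i)_\Omega$, we get
\[
\Sigma\le2m\max_{n\in\Omega}|\B(\Delta)_n|+C\sqrt m\sum_i\|(R_i)_\Omega\|_* .
\]
Together with \eqref{eq:siglow}, this proves \eqref{eq:key}.

For \eqref{eq:upper}, repeat the contraction argument with $\Gamma_n$ replaced by the real part of $u_{i,n}$, and then by its imaginary part. Each sum has mean at most $m\av{u_i}$. By Lemma~\ref{lem:noise} with $\zeta_n=\epsilon_n$, it deviates by at most $C\sqrt{mL}\,(d_i(u_i)+\sqrt{s_i}\av{u_i})$. Finally, $\sqrt{mLs_i}\le m$.
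\end{proof}

\section{Proof of Theorem~\ref{thm:one} and Corollary~\ref{cor:many}}\label{app:one}
Proof road-map: We compare the objective at a minimizer with its value at $H$. One linear term in this comparison is too large to be absorbed. We cancel it by testing the constraint against an explicit vector $\lambda$. Because of the weights, this uses up only $95\%$ of the growth of the nuclear norm. Lemma~\ref{lem:l1} absorbs all remaining terms.

Proof details: The program is invariant under a common scaling of $y$, $\eta$ and $Z$, so we may take $\sigma=1$. Then $\eta\le2c_1/L^3$. We choose $C_0$ first, and then $C_1$ large and $c_1$ small. The constants $C,c$ do not depend on these choices.

\emph{Step 1: The weights and the multiplier.} Put
\[
x_n=b_n\hh f,\qquad X_n=|x_n|^2,\qquad g_n=(I-ff\hh)b_n,\qquad y_n^0=h_nx_n .
\]
The $X_n$ are standard exponential variables. The $g_n$ are standard Gaussian on $f^\perp$ and independent of the $x_n$. W.h.p.\ $\max X_n\le CL$, so that $\max|y_n^0|\le CL$. For $n\in\Omega$ define
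\[
\omega_{0,n}=\sqrt{1+|y_n^0|^2},\qquad \lambda_n=y_n^0\big(1+\tfrac12|y_n^0|^2\big),\qquad t_n=\lambda_n/\omega_{0,n}.
\]
Set all three to zero outside $\Omega$, and let $W_0=\operatorname{diag}(\omega_{0,n})$.

Let $\mu=N^{-1}\sum_n|h_n|^4\ge1$. Since $(1+z/2)^2\le(1+z)(1+z/4)$ for $z\ge0$,
\[
\|t\|_2^2\le\sum_n\chi_n\big(|h_n|^2X_n+\tfrac14|h_n|^4X_n^2\big),\qquad
\|W_0h\|_2^2=\sum_n\chi_n\big(|h_n|^2+|h_n|^4X_n\big).
\]
These two sums have means $m(1+\mu/2)$ and $m(1+\mu)$. In each of them, the second moments of the terms add up to at most $CmL^3$, and each term has $\|\cdot\|_{(L)}\le CL^4$. By \eqref{eq:ros}, w.h.p.\ each deviates by at most $C(L^2\sqrt m+L^5)\le m/100$. Hence
\begin{equation}\label{eq:margin}
\|W_0h\|_2^2\ge1.99m,\qquad \frac{\|t\|_2^2}{\|W_0h\|_2^2}\le\frac{1.01+\mu/2}{0.99+\mu}\le\frac{1.51}{1.99}<0.88^2 .
\end{equation}

In the same way, $|\Omega|$ and $\sum_{n\in\Omega}|y_n^0|^2$ are w.h.p.\ within $CL\sqrt m$ of $m$. So $|\hat\sigma-1|\le CL/\sqrt m+\eta$, and
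\[
\varepsilon:=\max_{n\in\Omega}|\omega_n^2-\omega_{0,n}^2|\,(1+|h_n|)\le CL^{5/2}\big(L/\sqrt m+\eta\big)\le C\big(C_1^{-1/2}+c_1\big).
\]
Thus $\varepsilon$ is as small a constant as we wish. In particular $\omega_{0,n}\le1.01\,\omega_n$, and $\Theta:=\|Wh\|_2$ satisfies $\Theta\ge\sqrt m$ and $\|t\|_2\le0.9\,\Theta$.

\emph{Step 2: Growth of the objective.} Let $\Delta=\widehat Z-H$. Since $H$ is feasible, $|\B(\Delta)_n|\le2\eta$ on $\Omega$. Decompose $\Delta$ as in \eqref{eq:dec} with
\[
u\tp=f\hh\Delta,\qquad v=(I-ff\hh)\Delta W^2\bar h/\Theta^2 .
\]
Then $f\hh R=0$ and $RW^2\bar h=0$. Apply \eqref{eq:nuc} with $\phi=f$, $\psi=W\bar h/\Theta$ and $Y=\Delta W$. Together with \eqref{eq:growth} and the optimality of $\widehat Z$, this gives
\begin{equation}\label{eq:opt1}
\|RW\|_*+c\gamma\,d(u)\le\frac{|\langle W^2h,u\rangle|}{\Theta}+C\gamma\sqrt{sL}\,\av u .
\end{equation}

\emph{Step 3: Cancelling the linear term.} Let $\Lambda$ be the matrix with columns $t_ng_n$, and let
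\[
\xi_n=\lambda_n\bar x_n-\omega_{0,n}^2h_n=\chi_nh_n\Big((X_n-1)+|h_n|^2\big(\tfrac12X_n^2-X_n\big)\Big).
\]
Multiply $\B(\Delta)_n=x_nu_n+h_ng_n\hh v+g_n\hh Re_n$ by $\bar\lambda_n$ and sum over $n$. This yields
\begin{equation}\label{eq:ident}
\langle W^2h,u\rangle=\langle\lambda,\B(\Delta)\rangle-\langle\xi,u\rangle+\langle(W^2-W_0^2)h,u\rangle-\Big\langle\sum_n\lambda_n\bar h_ng_n,\,v\Big\rangle-\langle\Lambda,RW_0\rangle .
\end{equation}
We bound the five terms. Each bound holds w.h.p., simultaneously for all $u$, $v$ and $R$.
\begin{enumerate}
\item The first is at most $2\eta\|\lambda\|_1\le2\eta\|t\|_2\|W_0\|_F\le C\eta\sqrt m\,\Theta$.
\item Since $\E X_n=1$ and $\E X_n^2=2$, the factor of $\chi_n$ in $\xi_n$ is centered. Lemma~\ref{lem:noise} applies with $V_2=CL^{3/2}$ and $V_L=CL^{7/2}$. As $m\ge sL^5$, the second term is at most $C\sqrt m\,L^2(d(u)+\sqrt s\,\av u)$.
\item By \eqref{eq:upper}, the third is at most $C\varepsilon(m\av u+\sqrt{mL}\,d(u))$.
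\item Given $\Omega$ and the $x_n$, the vector $\sum\lambda_n\bar h_ng_n$ is Gaussian on $f^\perp$. Its variance per coordinate is $\sum|t_n|^2\omega_{0,n}^2|h_n|^2\le CL^3\Theta^2$. So the fourth term is at most $C\sqrt{L^3(k+L)}\,\Theta\|v\|_2\le CL^2\sqrt k\,\Theta\|v\|_2$.
\item Under the same conditioning, $\|\Lambda\hh z\|_2^2=\sum|t_n|^2|g_n\hh z|^2$ is a weighted sum of independent exponential variables for every unit $z\perp f$. Bernstein's inequality and a $1/4$-net give
\[
\big\|\Lambda\Lambda\hh-\|t\|_2^2(I-ff\hh)\big\|\le C\sqrt{k+L}\,\|t\|_2\|t\|_\infty+C(k+L)\|t\|_\infty^2 .
\]
Since $\|t\|_\infty\le CL^2$, it follows that $\|\Lambda\|\le\|t\|_2+CL^2\sqrt{k+L}\le0.92\,\Theta$. Also $\|RW_0\|_*\le1.01\|RW\|_*$. So the fifth term is at most $0.95\,\Theta\|RW\|_*$.
\end{enumerate}

\emph{Step 4: Conclusion.} Insert these bounds into \eqref{eq:opt1}. Use $\Theta\ge\sqrt m$, together with $\av u\le U$ and $\|v\|_2\le C\sqrt L\,U$ from \eqref{eq:mink}. For $C_0$ large, the term $c\gamma\,d(u)$ absorbs all multiples of $d(u)$ on the right. What remains is
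\[
\tfrac1{20}\|RW\|_*+L^2d(u)\le C\eta\sqrt m+C\Big(C_0\sqrt{L^5(s+k)/m}+\varepsilon\Big)\sqrt m\,U .
\]
Since $\omega_n\ge1$ on $\Omega$, we have $\|R_\Omega\|_*\le\|RW\|_*$. So \eqref{eq:key} gives
\[
\sqrt m\,U\le C\big(\eta\sqrt m+\|RW\|_*+L^2d(u)\big).
\]
For $C_1$ large and $c_1$ small, the two inequalities combine to
\begin{equation}\label{eq:final}
\sqrt m\,U+\|RW\|_*+L^2d(u)\le C\eta\sqrt m .
\end{equation}
Apply \eqref{eq:upper} to $u$ and to $h$, noting that $d(h)=0$. With \eqref{eq:mink} and \eqref{eq:final},
\[
\sum_{n\in\Omega}\|\Delta e_n\|_2\le\sum_{n\in\Omega}|u_n|+\|v\|_2\sum_{n\in\Omega}|h_n|+\sqrt{2m}\,\|R_\Omega\|_F\le Cm\eta .
\]
This is the error bound.

If $\eta=0$, then \eqref{eq:final} gives $u=0$, $v=0$ and $RW=0$. Hence $f\hh\widehat Z=h\tp$ and $\widehat ZW=HW$, and optimality forces $\|\widehat Z\|_\A\le\|H\|_\A=\|h\|_\A$. For an optimal decomposition $\widehat Z=\sum z_la(t_l)\tp$, we get
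\[
\|h\|_\A\le\sum_l|f\hh z_l|\le\sum_l\|z_l\|_2\le\|h\|_\A .
\]
So every $z_l$ is a multiple of $f$, and $\widehat Z=ff\hh\widehat Z=H$. This proves Theorem~\ref{thm:one}.\hfill$\square$

\emph{Proof of Corollary~\ref{cor:many}.} The set $\Omega_i$ contains each frequency independently with probability $p_i\prod_{i'\ne i}(1-p_{i'})$. This is at least $p_i/2$, because $\sum p_{i'}=1/2$. The expected size of $\Omega_i$ is therefore at least $C_1(s_i+k_i)L^7$. On $\Omega_i$, the samples follow the model of Theorem~\ref{thm:one}, apart from the factor $p_i^{-1/2}$, which changes neither the weights nor the feasible set. A union bound over the $r\le N$ users completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:dense}}\label{app:dense}
Proof road-map: We first show that the reward term favours $f_i$ over every other direction. The first two terms of \eqref{eq:P2} then act as a nuclear norm with a large weight on $f_i^\perp$. That weight is large enough for Lemma~\ref{lem:l1}, with $p=1$, to absorb all linear terms.

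Proof details: The constants are chosen in the same order as before. Put $E_i=\|h_i\|_2^2$ and $E=\sum E_i$. By \eqref{eq:mv}, $E_i\ge E/(2\rho)$. Since $\rho\ge r$, the hypothesis of Lemma~\ref{lem:l1} follows from \eqref{eq:rate2}.

\emph{Step 1: The reward.} Let $S_i=\sum_n|y_n|^2b_{i,n}b_{i,n}\hh$. We claim that w.h.p.
\begin{equation}\label{eq:S}
S_i=E\,I+E_if_if_i\hh+\Xi_i,\qquad \|\Xi_i\|\le E_i/\beta .
\end{equation}
Let $y^0=\B(H)$, and define $S_i^0$ with $y^0$ in place of $y$. Expanding the fourth moments with \eqref{eq:entries} gives
\[
\E S_i^0=E\,I+E_if_if_i\hh+E_i(\E|b|^4-2)\operatorname{diag}\big(|f_{i,1}|^2,\dots,|f_{i,k_i}|^2\big).
\]
By \eqref{eq:kurt}, the last term has norm at most $E_i/(2\beta)$.

Let $\varsigma_n^2=\sum_i|h_{i,n}|^2$. Then $\sum_n\varsigma_n^2=E$ and $\varsigma_n^2\le CLE/N$. The variable $y_n^0$ is sub-Gaussian at scale $\varsigma_n$. So the event $\mathcal E_n=\{|y_n^0|^2\le CL\varsigma_n^2\}$ fails with probability at most $e^{-4L}$, and all the $\mathcal E_n$ hold w.h.p.

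For a unit vector $z$, put $Y_n=1_{\mathcal E_n}|y_n^0|^2|b_{i,n}\hh z|^2$. By Cauchy--Schwarz, the indicator changes the mean of $Y_n$ by at most $C\varsigma_n^2e^{-2L}$, and
\[
\E Y_n^j\le C\,j!\,\varsigma_n^4\,(CL\varsigma_n^2)^{j-2}\qquad(j\ge2).
\]
Bernstein's inequality and a $1/4$-net give, w.h.p.,
\[
\|S_i^0-\E S_i^0\|\le CE\Big(\sqrt{\frac{L(k_i+L)}N}+\frac{L^2(k_i+L)}N\Big)\le\frac{CE}{\sqrt{C_1}\,\rho^2L}.
\]
On the events $\mathcal E_n$ we have $\big||y_n|^2-|y_n^0|^2\big|\le C\eta L\sqrt{E/N}$. Since $\|B_i\|^2\le CN$ w.h.p.,
\[
\|S_i-S_i^0\|\le C\eta L\sqrt{EN}\le\frac{Cc_1E}{\rho^2L}.
\]
Because $E_i/\beta\ge E/(2C_0^2\rho^2L)$, these bounds prove \eqref{eq:S}. Moreover, by \eqref{eq:ros}, $\|y^0\|_2^2$ is w.h.p.\ within $CE(L/\sqrt N+L^3/N)$ of $E$. Hence $\sqrt E/2\le\|y\|_2\le2\sqrt E$.

\emph{Step 2: Reduction to a weighted nuclear norm.} Define
\[
A_i=\beta\big((f_i\hh S_if_i)I-S_i\big)+E_iI .
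\]
Then $f_i\hh A_if_i=E_i$. For a unit vector $z\perp f_i$, \eqref{eq:S} gives $|f_i\hh A_iz|\le E_i$ and $z\hh A_iz\ge(\beta-1)E_i$. Consequently,
\begin{equation}\label{eq:schur}
z\hh A_iz-\frac{|f_i\hh A_iz|^2}{f_i\hh A_if_i}\ge(\beta-2)E_i\ge\frac{\beta E_i}4 .
\end{equation}
This is a bound on a Schur complement, so $A_i\succ0$.

Since $\tr F_i=1$, the first two terms of \eqref{eq:P2} equal $\tr G_i+\tr(A_iF_i)$ plus a constant. Conjugating the semidefinite constraint by $\operatorname{diag}(A_i^{1/2},I)$ shows that
\[
\tr G_i+\tr(A_iF_i)\ge2\|A_i^{1/2}Z_i\|_* .
\]
At the feasible point $F_i=f_if_i\hh$, $G_i=\bar h_ih_i\tp$, $Z_i=H_i$, both sides equal $2E_i$. Thus $\Delta_i=\widehat Z_i-H_i$ satisfies
\begin{equation}\label{eq:opt2}
2\sum_i\big(\|A_i^{1/2}(H_i+\Delta_i)\|_*-E_i\big)+\gamma\|y\|_2\sum_i\big(\|H_i+\Delta_i\|_\A-\|H_i\|_\A\big)\le0 .
\end{equation}

\emph{Step 3: Conclusion.} Decompose $\Delta_i$ as in \eqref{eq:dec}, with $u_i\tp=f_i\hh\Delta_i$ and $v_i=(I-f_if_i\hh)\Delta_i\bar h_i/E_i$. Then $f_i\hh R_i=0$ and $R_i\bar h_i=0$. Apply \eqref{eq:nuc} with $\phi=A_i^{1/2}f_i/\sqrt{E_i}$, $\psi=\bar h_i/\sqrt{E_i}$ and $Y=A_i^{1/2}\Delta_i$:
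\[
\|A_i^{1/2}(H_i+\Delta_i)\|_*-E_i\ge\re\big(\langle h_i,u_i\rangle+f_i\hh A_iv_i\big)+\|(I-\phi\phi\hh)A_i^{1/2}R_i\|_* .
\]
The left side of \eqref{eq:schur} equals $\|(I-\phi\phi\hh)A_i^{1/2}z\|_2^2$. So the last term above is at least $\frac12\sqrt{\beta E_i}\,\|R_i\|_*$. By \eqref{eq:flat} and \eqref{eq:mink}, the linear term has absolute value at most
\[
N\|h_i\|_\infty\av{u_i}+E_i\|v_i\|_2\le C\sqrt{LNE_i}\,\big(\av{u_i}+\av{h_i}\|v_i\|_2\big).
\]
By Cauchy--Schwarz, these bounds sum to at most $C\sqrt{LNE}\,U$. Insert this and \eqref{eq:growth} into \eqref{eq:opt2}, and divide by $\sqrt E$:
\[
\sqrt{\frac{\beta}{2\rho}}\sum_i\|R_i\|_*+c\gamma\sum_id_i(u_i)\le C\Big(\sqrt{LN}+\gamma\sqrt{L\textstyle\sum_is_i}\Big)U .
\]
Let $\mathcal R=\sum_i\|R_i\|_*+\sqrt L\sum_id_i(u_i)$. With our choices of $\beta$ and $\gamma$, the left side is at least $cC_0\sqrt L\,\mathcal R$. If $C_1\ge C_0^2$, the right side is at most $C\sqrt{LN}\,U$. Hence
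\[
\mathcal R\le(C/C_0)\sqrt N\,U .
\]
On the other hand, \eqref{eq:key} gives $\sqrt N\,U\le C(\eta\sqrt N+\mathcal R)$. For $C_0$ large, it follows that $U+\mathcal R/\sqrt N\le C\eta$. Finally,
\[
\frac1N\sum_n\Big(\sum_i\|\Delta_ie_n\|_2^2\Big)^{1/2}\le U+\frac1{\sqrt N}\sum_i\|R_i\|_F\le C\eta ,
\]
which proves Theorem~\ref{thm:dense}.\hfill$\square$

\end{document}
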